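# The Price of Incrementality in Learning Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDS algorithm of Sindhu and Meinke learns a deterministic finite automaton (DFA) from a stream of external strings, and is correct as soon as these strings are live complete. We ask how far its number of book-keeping queries per external string can be reduced. For the $n$-state modular counter, IDS needs $\Theta(n)$, the best deterministic incremental learner needs $\Theta(\sqrt n)$, and an offline learner needs at most 4. Thus deterministic incremental learning is inherently more expensive than offline learning. Among group automata this gap is the largest possible, up to a factor $O(\sqrt{\log n})$. Finally, for a random DFA over $k$ letters the optimal figure is $\Theta(k)$, independently of $n$, whereas IDS needs $\Omega(k\log n)$.

**Index Terms.** Incremental learning, live complete sets, query complexity, conformance testing, random automata.

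## I. Introduction

In learning-based software testing, a learner receives input strings from an outside source such as a model checker, and must supply a hypothesis after each one. The IDS algorithm [1] was designed for this setting. Its hypothesis is correct whenever the strings received so far reach every live state of the target. To achieve this it generates further queries of its own, called *book-keeping queries*. Sindhu and Meinke argue that the number of these per external string should be low, so that the outside source steers the learning. We call this number the *book-keeping ratio*.

For a target with $n$ states and $k$ letters the ratio of IDS is $O(kn)$. By the Simulation Theorem of [1], every run of IDS is matched by a run of Angluin's offline algorithm ID [2] with the same distinguishing strings. This suggests that incrementality costs nothing.

In this paper we compare the best possible incremental and offline learners on the same target, and find that it has a substantial cost. Our results are as follows.

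1. On the automaton that counts one letter modulo $n$, an offline learner has ratio at most 4, while the optimal deterministic incremental ratio is $\Theta(\sqrt n)$. The lower bound allows unlimited time, memory and query length. It applies to both the prefix free and the prefix closed setting of [1].
2. On every group automaton, the optimal incremental and offline ratios differ by a factor $O(\sqrt{n\log n})$. So the counter is nearly extremal in this class.
3. On random automata, the benchmark used in [1], both optimal ratios are $\Theta(k)$. A deterministic learner can verify each transition with a bounded number of one-bit answers, although there are $\Theta(n)$ possible destinations.

Section II defines the model and gives a general lower bound. Section III proves correct the verification method behind all our upper bounds. Section IV treats counters and group automata, and Section V treats random automata. Section VI lists what remains open.

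### A. Related Work

Live complete sets were introduced in [2], and a first incremental version of ID appeared in [3]. Worst-case lower bounds for learning and testing automata go back to Vasilevskii [4] and Angluin [2]. They hold for offline learners, so they do not measure the cost of incrementality. Proposition 1 below adapts their combination lock argument. The lower bounds of [5] and [6] concern the different model with equivalence queries. We know of no earlier separation between incremental and offline learning from live complete sets.

The closest recent work is that of Vaandrager and Melse [7]. They test a Mealy machine against all implementations whose states are reached by a given set of strings, which is the testing counterpart of live completeness. They prove the Wp and HSI methods complete for this purpose. Their sufficient condition requires strings that lead to different states to be separated by a common suffix, and they note with a one-state example that it is not necessary.

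For DFA, we show that dropping common suffixes gives asymptotic savings. On the counter, a string separates two states only if one of them accepts it. Hence state identifiers that pairwise share a separating string have average size at least $(n-1)/2$. Our identifiers are single strings. Identifiers that are unique in a specification need not remain unique in an implementation [8], and our constructions are cheap ways to force them to remain so.

We borrow several tools. These are difference bases [9], the quorum idea of [10], the style of adversary used for paging [11], and Nicaud's method of repeatedly shrinking the state set of a random automaton [12].

## II. Preliminaries

### A. Notation for DFA

The alphabet $\Sigma$ has $k\ge2$ letters, including $a$ and $b$, and $\lambda$ is the empty string. For a state $q$ of a DFA we write $qw$ for the state reached by reading $w$, and $L_q$ for the language accepted from $q$. The state is *live* if $L_q\neq\emptyset$ and *dead* otherwise.

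Targets are canonical (minimal) DFA. So their states correspond to the *residuals* $w^{-1}L=\{v:wv\in L\}$ of the target language. A set $P$ of strings is *live complete* if every non-empty residual equals $w^{-1}L$ for some $w\in P$. The automaton $A$ has state set $Q$ and initial state $q_0$, and $n=|Q|$ unless stated otherwise.

### B. Learners and the Book-keeping Ratio

A *stream* is a sequence of strings $s_1,s_2,\ldots$, and $P_t=\{\lambda,s_1,\ldots,s_t\}$. The learner is told which strings of $P_t$ the target accepts. It may ask the same about any other string, and each such question is a book-keeping query. It is given no bound on the size of the target.

An *offline* learner receives $s_1,\ldots,s_t$ together and outputs a hypothesis $M_t$. An *incremental* learner must output $M_t$ before it sees $s_{t+1}$, for every $t$. In both cases $\mathrm{bq}(t)$ is the total number of book-keeping queries in the run that ends with $M_t$. Learners are deterministic unless stated otherwise.

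**Definition 1.** A learner is *sound* if, for every target and stream, $M_t$ is equivalent to the target whenever $P_t$ is live complete. Its *ratio* on a target $A$ is the supremum of $\limsup_t \mathrm{bq}(t)/t$ over all streams that eventually become live complete for $A$. We write $\rho_{\rm off}(A)$ and $\rho_{\rm inc}(A)$ for the infimum of this ratio over sound offline and sound incremental learners respectively.

Clearly $\rho_{\rm off}(A)\le\rho_{\rm inc}(A)$. We call $\rho_{\rm inc}(A)/\rho_{\rm off}(A)$ the *price of incrementality*.

Soundness is the guarantee of prefix free IDS. In all our lower bounds every $P_t$ is prefix closed, so they also cover the guarantee of prefix closed IDS. Our upper bounds carry over with $t$ counting distinct prefixes.

### C. The Ratio of IDS and a General Lower Bound

IDS maintains a set $V$ of at most $n+1$ distinguishing strings, and queries $uv$ for all $u\in P_t\cup P_t\Sigma$ and $v\in V$. It is sound by the Correctness Theorem of [1]. (As in the proof of that theorem, we take the hypothesis to be rebuilt after every string. This does not affect the queries.) Once $P_t$ is live complete, the sets $L_q\cap V$ for live $q$ are distinct and non-empty.

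Consider the stream that lists all non-empty strings in order of length. When $P_t=\Sigma^{\le d}$ we have $t<k^{d+1}/(k-1)$, and IDS has asked all $k^{d+1}|V|$ strings of $\Sigma^{d+1}V$. Hence at these times

$$\mathrm{bq}(t)/t\ \ge\ (k-1)|V|. \tag{1}$$

The same stream gives a bound for all learners. Call a state *branching* if it is reached by two strings neither of which is a prefix of the other. Successors of branching states are branching. A set $I$ of strings *identifies* a branching state $q$ if $L_q\cap I$ is non-empty and differs from $L_p\cap I$ for every other branching state $p$. Let $\tau(A)\ge1$ be the least size of a set that identifies some branching state.

**Proposition 1.** *If $A$ has no dead state then $\rho_{\rm off}(A)\ge(k-1)\tau(A)$.*

*Proof.* Run a sound learner on $P=\Sigma^{\le d}$, with $d$ large. Call $u\in\Sigma^{d+1}$ *typical* if its prefix of length $\lfloor d/2\rfloor$ reaches a branching state. A non-branching state is reached by at most one string of each length. So all but a fraction $nk^{-\lfloor d/2\rfloor}$ of the strings $u$ are typical. It suffices to show that for typical $u$ the set $I=\{v: uv\text{ is queried}\}$ identifies $q_0u$.

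If it does not, some language $K\ne L_{q_0u}$ agrees with $L_{q_0u}$ on $I$, where $K$ is empty or is the language of a branching state. Put $L'=(L(A)\setminus u\Sigma^*)\cup uK$. This language differs from $L(A)$, but agrees with it on $P$ and on all queries. Consider a non-empty residual $w^{-1}L'$.

- If $w$ is a proper prefix of $u$, then $w\in P$.
- If $w$ departs from $u$ within the first $\lfloor d/2\rfloor$ letters, the same residual is reached by a string of length at most $d/2+n$ that departs in the same way.
- Otherwise the residual is $L_p$ for a branching state $p$. For large $d$, two incomparable strings of $P$ reach $p$ in $A$. One of them is not a prefix of $u$, so it has residual $L_p$ in $L'$.

Thus $P$ is live complete for both languages, which contradicts soundness. ∎

## III. Correctness of Test Schemes

Our learners verify a candidate automaton $A$ by appending a few tests to each external string. The tests depend on the state of $A$ that the string reaches.

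**Definition 2.** A *test scheme* for $A$ consists of finite sets of strings $X_q$ and $T_q$, for $q\in Q$, such that $X_q\cap L_q\neq\emptyset$ and

$$T_q\ \supseteq\ \{\lambda\}\cup X_q\cup\bigcup_{\sigma\in\Sigma}\sigma X_{q\sigma}. \tag{2}$$

A state $g$ of any DFA *resembles* $q$ if $L_g$ and $L_q$ agree on $X_q$. It *passes as* $q$ if they agree on $T_q$. A DFA is *locally correct* if each of its live states passes as some state of $A$. The scheme is *exclusive* if no state of a locally correct DFA resembles two different states of $A$.

We specify a scheme by giving the sets $X_q$ and the *extra tests* that are added to the right side of (2) to form $T_q$.

**Algorithm 1: Learning with a test scheme for $A$**

1. For $s=\lambda$ and for each external string $s$, query $sv$ for every non-empty $v\in T_{q_0s}$.
2. If all labels and answers so far agree with $A$, output $A$.
3. Otherwise run IDS on all strings received, and follow IDS from then on.

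**Theorem 1 (Verification Theorem).** *With an exclusive scheme, Algorithm 1 is sound for all targets. On target $A$ it asks at most $\sum_{s\in P_t}(|T_{q_0s}|-1)$ book-keeping queries.*

*Proof.* The count is immediate. Suppose that $P_t$ is live complete for a target $B$ with initial state $g_0$, and that all answers agree with $A$. Every live state of $B$ is $g_0s$ for some $s\in P_t$, and it passes as $q_0s$. So $B$ is locally correct.

Suppose $g$ resembles $q$. Then $g$ is live, since $X_q\cap L_q\ne\emptyset$. Hence $g$ passes as some state $p$, and therefore resembles $p$. Exclusiveness gives $p=q$. By (2), $g$ and $q$ agree on $\lambda$, and $g\sigma$ resembles $q\sigma$ for every letter $\sigma$. Since $g_0$ resembles $q_0$, induction on length gives $L(B)=L(A)$. ∎

Algorithm 1 has a candidate built in, but the learner need not know this candidate in advance.

**Proposition 2.** *Let $A\mapsto\mathcal L_A$ be a computable assignment of sound learners to canonical DFA, all incremental or all offline. Then a single sound learner of the same kind has, on every target $A$, ratio at most that of $\mathcal L_A$.*

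*Proof.* Let $A_t$ be the minimised hypothesis of IDS on the first $\lfloor\sqrt t\rfloor$ strings. Computing it costs $O(kn\sqrt t)=o(t)$ queries in total. Output the hypothesis of $\mathcal L_{A_t}$ on $s_1,\ldots,s_t$, restarting that learner whenever $A_t$ changes. This is sound. On a stream that becomes live complete, $A_t$ is the target for all large $t$, so there are finitely many restarts. ∎

Schemes of each form used below can be found by a finite search in the transition monoid of $A$. So Proposition 2 applies to all our upper bounds.

## IV. The Price of Incrementality

### A. Modular Counters

For $n\ge2$, let $C_n$ be the DFA over $\{a,b\}$ with states $\mathbb Z_n$, transitions $qa=q+1$ and $qb=q$, and with $0$ as its initial state and only final state. Every string lies in exactly one of the languages $L_q$. So IDS needs $|V|\ge n$, and by (1) its ratio on $C_n$ is $\Theta(n)$.

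An offline learner can place almost all the work on a state that its input rarely reaches.

**Proposition 3.** $\rho_{\rm off}(C_n)\le4$.

*Proof.* Fix a state $h$ and let $y=a^{(-h)\bmod n}$, which is accepted from $h$ only. Put $X_q=\{a^{(h-q)\bmod n}y\}$. Every state has the extra test $y$. The state $h$ also has the extra tests $a^jy$ for $0<j<n$.

Suppose a state $g$ of a locally correct DFA accepts $a^iy$ and $a^jy$, where $0\le i<j<n$. Then $ga^i$ accepts $y$, so it is live and can only pass as $h$. It therefore rejects $a^{j-i}y$, a contradiction. So the scheme is exclusive.

For $q\ne h$ we have $aX_{q+1}=X_q$, so $|T_q|-1\le3$. Also $|T_h|-1\le n+2$. Choose $h$ so that at most $|P_t|/n$ strings of $P_t$ reach it. Theorem 1 gives $\mathrm{bq}(t)<4|P_t|$. ∎

An incremental learner does not know which state will be rare. It can instead spread the work evenly by means of a difference basis.

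**Proposition 4.** $\rho_{\rm inc}(C_n)\le2\lceil\sqrt n\rceil+2$.

*Proof.* Let $m=\lceil\sqrt n\rceil$ and $D=\{0,1,\ldots,m-1\}\cup\{m,2m,\ldots,m^2\}$. Put $X_q=\{a^i\}$, where $n\le i<2n$ and $i\equiv-q \pmod n$. Every state has the extra tests $a^d$ for $d\in D$. Then $|T_q|-1\le2m+2$.

Suppose a state $g$ of a locally correct DFA accepts $a^i$ and $a^j$, where $n\le i<j<2n$. Write $j-i=d'-d$ with $d,d'\in D$ and $d<m$. Then $ga^{i-d}$ accepts both $a^d$ and $a^{d'}$. No state of $C_n$ does so. Hence this live state passes as no state, a contradiction. ∎

We now show that no deterministic incremental learner does substantially better. The adversary will exploit states that behave like the union of three counter states. It needs the following fact.

**Proposition 5.** *For each $q\in\mathbb Z_n$ let $\mathrm{Out}(q)\subseteq\mathbb Z_n\setminus\{q\}$ have size at most $\Delta$, where $\Delta^2\le(n-3)/6$. Then there is a three-element set $Z\subseteq\mathbb Z_n$ such that every translate $Y$ of $Z$ contains a state $q$ with $\mathrm{Out}(q)\cap Y=\emptyset$.*

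*Proof.* Call a three-element set *blocked* if it contains no such state. A map on three points with no fixed point is either a 3-cycle or a 2-cycle with a tail. So a blocked set can be written $\{x,y,z\}$ with $y\in\mathrm{Out}(x)$ and $z\in\mathrm{Out}(y)$. There are therefore at most $n\Delta^2$ blocked sets. At most $n^2\Delta^2<\binom n3$ sets have a blocked translate. ∎

**Theorem 2 (Separation Theorem).** *For every $n\ge2$,*

$$\rho_{\rm off}(C_n)\le4\qquad\text{and}\qquad \frac{\sqrt n}{15}-1\ \le\ \rho_{\rm inc}(C_n)\ \le\ 2\lceil\sqrt n\rceil+2 .$$

*Proof.* Only the lower bound remains, and we may assume $n\ge9$. Let $\gamma\ge0$ be the largest integer with $3\gamma+1\le\sqrt{(n-3)/6}$. Fix a sound incremental learner and run it on the target $C_n$.

*The stream.* For $1\le q\le n$ and $j\ge1$, call $a^{q-1}b^ja$ a *leaf* of the state $q\bmod n$, which it reaches. The stream begins with $a,a^2,\ldots,a^{n-1}$ and then proceeds in rounds. In each round we choose $q$, take the least $j$ not yet used with $q$, and present $a^{q-1}b^j$ followed by the leaf $a^{q-1}b^ja$.

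Every $P_t$ is prefix closed, and it is live complete for $t\ge n-1$. No leaf is a proper prefix of a string in the stream. At a given moment, call a presented leaf *cheap* if it is a prefix of at most $\gamma$ of the book-keeping queries asked so far.

*Claim. Before each round, some state has at most three cheap leaves.*

Suppose instead that at time $t$ every state has four cheap leaves. Set one leaf of each state aside as a *spare*, and call three others *active*. Let $\mathrm{Out}(q)$ consist of the states $p\neq q$ that accept some string $v$ such that either $v=\lambda$, or $\ell v$ has been queried for an active leaf $\ell$ of $q$. Each $v$ is accepted from exactly one state, so $|\mathrm{Out}(q)|\le3\gamma+1$.

Take $Z$ from Proposition 5. For each translate $Y$ of $Z$, choose $q_Y\in Y$ with $\mathrm{Out}(q_Y)\cap Y=\emptyset$, and choose an active leaf $\ell_Y$ of $q_Y$. A state lies in at most three translates, so these leaves can be chosen distinct. Define

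$$L_Y=\bigcup_{p\in Y}L_p,\qquad L'=L(C_n)\cup\bigcup_Y\ell_YL_Y .$$

The set $L'\setminus L(C_n)$ is non-empty. It consists of the strings $\ell_Yv$ with $v\in L_p$ for some $p\in Y\setminus\{q_Y\}$. Since $p\notin\mathrm{Out}(q_Y)$, such a string has not been queried and has $v\ne\lambda$. In particular it is not in $P_t$. So the learner behaves identically up to time $t$ on the targets $L(C_n)$ and $L'$.

Now consider any residual $w^{-1}L'$.

- If $w$ is a proper prefix of some $\ell_Y$, then $w\in P_t$.
- If $w=\ell_Yv$ and $v$ contains $i$ letters $a$, the residual is $L_{Y+i}$. This is the residual of $\ell_{Y+i}\in P_t$.
- Otherwise the residual is some $L_q$. This is the residual of the spare leaf of $q$.

Hence $L'$ is regular and $P_t$ is live complete for it. Soundness requires $M_t$ to accept exactly $L(C_n)$ and also exactly $L'$. This contradiction proves the claim.

*The count.* In each round choose a state with at most three cheap leaves. A leaf that has ceased to be cheap never becomes cheap again, so no state ever has more than four. Every query has at most one leaf as a prefix. After $r$ rounds we therefore have $t=n-1+2r$ and

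$$\mathrm{bq}(t)\ge(\gamma+1)(r-4n).$$

The ratio is at least $(\gamma+1)/2>\bigl(\sqrt{(n-3)/6}-1\bigr)/6\ge\sqrt n/15-1$. ∎

This adversary looks only at past queries. So the bound also holds for zero-error randomised learners when the source of the strings can see their queries. Against a stream fixed in advance, randomisation removes the gap.

**Corollary 1.** *There is a randomised incremental learner, sound for every outcome of its coins, that asks fewer than $4(t+1)$ book-keeping queries in expectation on $C_n$, for every fixed stream and every $t$.*

*Proof.* Choose $h$ in Proposition 3 once, uniformly at random. ∎

### B. Group Automata

A *group automaton* is a canonical DFA in which every letter permutes the states. The letters then generate a transitive permutation group. The next proposition takes the place of the difference basis.

**Proposition 6.** *Let $G$ be a transitive permutation group on a set $Q$ of $n\ge2$ points. There are $K\subseteq Q$ and $g_1,\ldots,g_n\in G$ such that:*

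*(i) $|K|=O(\sqrt{n\log n})$;*

*(ii) any two points are both mapped into $K$ by some $g_i$;*

*(iii) each point is mapped into $K$ by $O(\sqrt{n\log n})$ of the $g_i$.*

*Proof.* For bounded $n$ take $K=Q$. Otherwise put each point in $K$ independently with probability $\theta=\sqrt{48\ln n/n}$.

Each orbit of $G$ on ordered pairs of distinct points is a digraph with all in-degrees and out-degrees equal. By Hall's theorem it splits into permutations without fixed points. Over all orbits there are $n-1$ such permutations, and each contains at least $n/3$ vertex-disjoint arcs. By the Chernoff bound, a given permutation has fewer than $8\ln n$ arcs inside $K$ with probability at most $n^{-2}$. Also $|K|\le2\theta n$ with probability at least $1/2$. So we can fix $K$ with $|K|\le2\theta n$ such that every orbit has at least a fraction $8\ln n/n$ of its pairs inside $K$.

Now choose the $g_i$ independently and uniformly. A given pair violates (ii) with probability at most $n^{-8}$. A given point is mapped into $K$ more than $4\theta n$ times with probability at most $e^{-2\theta n/3}$. A union bound completes the proof. ∎

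**Theorem 3 (Group Theorem).** *Every group automaton $A$ with $n\ge2$ states satisfies*

$$(k-1)\tau(A)\ \le\ \rho_{\rm off}(A)\ \le\ \rho_{\rm inc}(A)\ =\ O\bigl(k\,\tau(A)\sqrt{n\log n}\bigr).$$

*In particular, its price of incrementality is $O(\sqrt{n\log n})$.*

*Proof.* The automaton is strongly connected, so every state is live and branching. Proposition 1 gives the lower bound.

If $I$ identifies $q$ and $pw=q$, then $wI$ identifies $p$, because $w$ permutes the states. So every state $q$ has an identifying set $I_q$ of size $\tau(A)$. Take $K$ and the $g_i$ from Proposition 6, and let $w_i$ be a string that acts as $g_i$. Put

$$X_q=\bigcup_{i:\ qw_i\in K}w_iI_{qw_i},$$

and give every state the extra tests $\bigcup_{x\in K}I_x$. This is a test scheme of the required size.

Suppose a state $g$ of a locally correct DFA resembles distinct states $p$ and $q$. Choose $i$ such that $x=pw_i$ and $x'=qw_i$ both lie in $K$. These two states are distinct. The state $gw_i$ agrees with $x$ on $I_x$ and with $x'$ on $I_{x'}$. It is therefore live, and passes as some state $r$. Both sets are among the tests of $r$, so $r=x$ and $r=x'$, a contradiction. ∎

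## V. Performance Analysis on Random Automata

The experiments in [1] use random targets. In this section we draw a DFA on a set $Q$ of $n$ states, with $k$ fixed. All transitions are independent and uniform, and each state is final independently with a fixed probability $\pi\in(0,1)$. The target $A$ is the canonical DFA of the resulting language. We write *whp* for "with probability tending to 1".

### A. Ladders

A *ladder* for a DFA is a pair of strings $(c,y)$ such that, for every state $q$:

- $y\in L_q$ implies $cy\in L_q$;
- $c^jy\in L_q$ for some $j\ge0$.

The least such $j$ is the *height* $H(q)$, which depends only on $L_q$. A height can be verified by two tests, however large it is.

**Proposition 7.** *Let $A$ have a ladder. Let $W$ be a finite non-empty set of strings such that no three states have the same signature $(H(qw))_{w\in W}$. Then $\rho_{\rm inc}(A)\le(k+1)(2|W|+1)+2$.*

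*Proof.* For each $w\in W$, let $X_q$ contain $wc^{H(qw)}y$, and also $wc^{H(qw)-1}y$ if $H(qw)>0$. If two states have the same signature, add one string that separates them to both of their sets. Give every state the extra tests $y$ and $cy$.

In a locally correct DFA, every state that accepts $y$ also accepts $cy$. Hence a state that accepts $c^iy$ accepts $c^jy$ for all $j\ge i$. Suppose $g$ resembles distinct states $p$ and $q$. Their signatures cannot be equal, so say $H(pw)<H(qw)$. Then $gw$ accepts $c^{H(pw)}y$ and rejects $c^{H(qw)-1}y$, a contradiction. ∎

### B. Two Facts about Random Maps

We write $f\lesssim g$ for $f\le g(\log n)^{O(1)}$. Let $\mu$ be a probability measure on a set $D$ with $|D|\le n$, and put $\kappa=\sum_x\mu(x)^2$. For $m$ a fixed positive power of $n$, call $(D,\mu)$ *$m$-flat* if $|D|\lesssim m$ and $\kappa\lesssim1/m$. A *$\mu$-map* is a map $\varphi:D\to D$ whose values are independent with law $\mu$.

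An orbit $x_0,x_0\varphi,x_0\varphi^2,\ldots$ can be generated from independent $\mu$-samples $x_1,x_2,\ldots$, up to and including its first repeated point. A second orbit, from $x'_0$, can be generated from further samples $x'_1,x'_2,\ldots$, up to and including its first previously visited point.

Put $\Lambda=\lceil\sqrt{|D|}\log n\rceil+1$. The probability that $\Lambda$ samples are distinct is largest for uniform $\mu$, by Maclaurin's inequality. It is therefore at most $e^{-\Lambda(\Lambda-1)/(2|D|)}=n^{-\omega(1)}$. We omit error terms of this size below.

**Proposition 8.** *Let $(D,\mu)$ be $m$-flat and let $\varphi$ be a $\mu$-map. Let $D'=D\varphi^n$ be its set of cyclic points, and let $\mu'$ be the image of $\mu$ under $\varphi^n$. Then whp $(D',\mu')$ is $\sqrt m$-flat.*

*Proof.* A point $x$ is cyclic with probability at most $\Lambda\mu(x)$. So $\mathbb E|D'|\le\Lambda\lesssim\sqrt m$.

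The expectation of $\sum_x\mu'(x)^2$ is the probability that $x_0\varphi^n=x'_0\varphi^n$, for independent $\mu$-samples $x_0,x'_0$. Let the first orbit close with $x_t=x_s$, where $s<t\le\Lambda$. Equality requires the second orbit to meet the first at some $x'_j=x_i$, with $i<t$, $j\le\Lambda$ and $j\equiv i\pmod{t-s}$.

The case $j=i$ has probability at most $(\Lambda+1)\kappa$. Otherwise, given $s,t,i$, there are at most $\Lambda/(t-s)$ choices of $j$. The two coincidences have joint probability $\kappa^2$ if $i\ne s$, and $\sum_x\mu(x)^3\le\kappa^{3/2}$ if $i=s$. The total is

$$O\bigl(\Lambda\kappa+\Lambda^2\log\Lambda\,(\Lambda\kappa^2+\kappa^{3/2})\bigr)\lesssim m^{-1/2}.$$

Markov's inequality gives both bounds whp, at the cost of a factor $\log n$. ∎

**Proposition 9.** *Let $(D,\mu)$ be $m$-flat and let $r$ be a point of largest mass. With probability at least $1/(2|D|^2)$, a $\mu$-map has all the following properties: it fixes $r$; every point reaches $r$; and two independent $\mu$-samples have the same distance to $r$ with probability $\lesssim m^{-1/4}$.*

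*Proof.* For non-empty $Y\subseteq D$, the event that every point reaches $Y$ depends only on the map outside $Y$, and has probability $\mu(Y)$. This is Burtin's formula [13]. It follows from the matrix-tree theorem, since the matrix $I-\mathbf 1\mu^{\mathsf T}$ restricted to $D\setminus Y$ has determinant $\mu(Y)$. So the event $\mathcal E$ that every point reaches $r$ has probability $\mu(r)\ge1/|D|$.

Draw $x_0$ and $x'_0$ from $\mu$. Follow the first orbit until it reaches $r$, and the second until it meets the first. Equal finite distances require $x_i=r$ and $x'_j=x_j$ for some $j\le i\le\Lambda$. This has probability at most

$$(\Lambda+1)^2\mu(r)\kappa+(\Lambda+1)\mu(r)^2\ \lesssim\ \mu(r),$$

where we used $\mu(r)\le\sqrt\kappa$. Given two such paths, with vertex set $Y$, the event $\mathcal E$ has probability $\mu(Y)\le\sqrt{(2\Lambda+2)\kappa}\lesssim m^{-1/4}$.

Hence, conditional on $\mathcal E$, the distances are equal with probability $\lesssim m^{-1/4}$. By Markov's inequality, the map satisfies twice this bound with conditional probability at least $1/2$. Independently, it fixes $r$ with probability $\mu(r)$. ∎

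### C. Constructing a Ladder

Following Nicaud [12], define

$$u_1=a^n,\qquad u_{i+1}=u_i(b^iu_i)^n\quad(i=1,2,3).$$

Let $D_i=Qu_i$, and let $\mu_i$ be the image of the uniform measure on $Q$ under $u_i$. Then $D_1$ is the set of cyclic points of $a$. Likewise $D_{i+1}$ is the set of cyclic points of the map $\varphi_i:x\mapsto xb^iu_i$ on $D_i$. Put $N=\lceil n^{1/4}\rceil$ and

$$R=D_1\cup D_2b\cup\bigcup_{2\le j<N}D_3b^j .$$

The *construction* reads all the $a$-transitions, and then the $b$-transitions out of $R$ in the order displayed. Conditional on what it has read, the remaining transitions are independent and uniform.

**Proposition 10.** *Whp $|R|\lesssim\sqrt n$, and there is a ladder for which the function $h(q)=H(qu_4)$ has two properties: it is determined by the transitions read in the construction, and it takes the same value on two independent uniform states with probability $\lesssim n^{-1/64}$.*

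*Proof.* *Step 1: independent maps.* By Proposition 8, whp $(D_1,\mu_1)$ is $n^{1/2}$-flat. Given the $a$-transitions, $\varphi_1$ is a $\mu_1$-map. So whp $(D_2,\mu_2)$ is $n^{1/4}$-flat.

The states $xb$, for $x\in D_2$, are distinct because $\varphi_1$ is injective on $D_2$. Whp they also avoid $D_1$, as in [12, Lemma 8]. To see this, fix $x\in D_1$. Since $u_1$ permutes $D_1$, the probability that $xb\in D_1$ and $x\varphi_1=x$ is $1/n$. The probability that $xb\in D_1$ and $x$ lies on a longer cycle is at most $(|D_1|/n)\Lambda\mu_1(x)$, where $\Lambda\lesssim n^{1/4}$. The sum over $x$ is $\lesssim n^{-1/4}$.

Given this event, $\varphi_2$ is a $\mu_2$-map. So whp $(D_3,\mu_3)$ is $n^{1/8}$-flat, and $|R|\lesssim\sqrt n$.

From $D_2b$ onwards the construction reads $\lesssim n^{3/8}$ transitions. Each has probability $\lesssim n^{-1/2}$ of landing in $D_1\cup D_2b$ or on the destination of an earlier one, so whp none does. Thus, up to an event of probability $o(1)$, the states $xb^j$ with $x\in D_3$ and $3\le j\le N$ are distinct and coincide with independent uniform samples. We may therefore treat

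$$\psi_j:x\mapsto xb^ju_3\qquad(3\le j\le N)$$

as independent $\mu_3$-maps on $D_3$. Since $\psi_3=\varphi_3$, whp $(D_4,\mu_4)$ is $n^{1/16}$-flat. Condition on $\psi_3$.

*Step 2: the string $c$.* The maps $x\mapsto xb^ju_4$ on $D_4$, for $4\le j\le N$, are independent $\mu_4$-maps. Since $|D_4|^2\lesssim n^{1/8}$, whp one of them has the properties in Proposition 9, with root $r$. Let $c=b^ju_4$ for the first such $j$.

*Step 3: recognising the root.* Let $S\subseteq D_3$ with $3\le|S|\le|D_4|$, and let $d\in S$. Call $\psi_j$ *useful* for $(S,d)$ if it merges two points of $S\setminus\{d\}$ and merges $d$ with no other point of $S$. Put $\kappa=\sum_x\mu_3(x)^2$. By considering one fixed pair in $S\setminus\{d\}$, we see that $\psi_j$ is useful with probability at least

$$\kappa-\kappa^{3/2}-|S|\kappa^2\ \ge\ \kappa/2\ \ge\ 1/(2|D_3|).$$

So the probability that no $\psi_j$ with $j\ge4$ is useful is at most $\exp(-n^{1/8-o(1)})$. There are at most $\exp(n^{1/16+o(1)})$ pairs $(S,d)$. Hence whp each has a useful map.

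Start with $(D_4,r)$ and apply useful maps until two points remain. This gives a string $z$ that sends $r$ to some $d\in D_3$, and sends all of $D_4\setminus\{r\}$ to some other $d'\in D_3$. The states $db^j$ and $d'b^j$, for $3\le j\le N$, are distinct, and the final states are chosen independently of the transitions. So whp there is a $j$ with $db^j$ final and $d'b^j$ not final. Put $y=czb^j$.

*Step 4: the ladder.* The string $c$ maps $Q$ into $D_4$, so $y\in L_q$ holds exactly when $qc=r$. Since $rc=r$ and every state reaches $r$ under $c$, the pair $(c,y)$ is a ladder. If $qu_4$ has distance $\delta$ to $r$ under $c$, then $h(q)=\max(\delta-1,0)$. This depends only on transitions that were read. Merging the values $0$ and $1$ at most doubles the probability of equality in Proposition 9, which is $\lesssim(n^{1/16})^{-1/4}$. ∎

It remains to show that a bounded number of heights almost determines a state. Put $J=130$ and

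$$W=\{vb^iu_4:\ v\in\{a,b\}^8,\ 1\le i\le J\}.$$

**Proposition 11.** *Whp no three states of $Q$ have the same signature $(H(qw))_{w\in W}$.*

*Proof.* Call a pair of states $(x,x')$ *free* if the $2J$ states $xb^i,x'b^i$, for $0\le i<J$, are distinct and lie outside $R$. Condition on the construction, and reveal these two paths step by step. The probability that the pair is free and $h(xb^i)=h(x'b^i)$ for all $1\le i\le J$ is $\lesssim n^{-J/64}$, which is $o(n^{-2})$. So whp this happens for no pair.

It now suffices to show that whp any three states include two, $q$ and $q'$, such that $(qv,q'v)$ is free for some $v\in\{a,b\}^8$. For this we drop the conditioning and reveal the automaton in a different order.

*Exploring a pair.* Fix $q<q'$. Explore the $a$- and $b$-transitions breadth first from $\{q,q'\}$ to depth $8+J$, beginning with $qa,q'a,qb,q'b$. Let $U$ be the set of states met, so $|U|=O(1)$. Call a revealed transition a *collision* if its destination had already been met. The other revealed transitions form two disjoint trees, rooted at $q$ and $q'$. The *address* $\alpha(x)$ of $x\in U$ is the label of the tree path to $x$. The probability of three or more collisions is $O(n^{-3})$.

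Next reveal the $a$-orbits of all states in $U$. Then reveal the remaining $a$-transitions and run the construction. An *intrusion* is a newly revealed transition that lands in $U$ and is either on one of these orbits or a $b$-transition read by the construction. Among the first $n^{0.55}$ new transitions of each of these two kinds, the probability of five or more intrusions is $O(n^{-2.25})$. Whp all $a$-orbits and $R$ have size $\lesssim\sqrt n$, in which case there are no later transitions of these kinds. So whp every pair has at most two collisions and at most four intrusions.

*Locating $R$.* Let $x\in R\cap U$. Then $x$ is the end of a walk that goes once round an $a$-cycle and then follows $b$-transitions read by the construction. This walk contains a transition that is not in the trees. The last such transition ends at some $x_0\in U$, and it is a collision or an intrusion. (If it is an $a$-transition, it lies on the $a$-orbit of $x_0$.) Therefore $\alpha(x)\in\alpha(x_0)a^*b^*$, where $x_0$ is one of at most six states.

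*Choosing $v$.* Call $v\in\{a,b\}^8$ *clean* if the walks from $q$ and $q'$ along $vb^J$ use no collision. For clean $v$, the states $qvb^i$ and $q'vb^i$ are all distinct and have addresses $vb^i$. For each $x_0$, at most nine strings of length 8 are prefixes of strings in $\alpha(x_0)a^*b^*$. So all but at most 54 clean strings give a free pair.

Label a collision with source $x$ and letter $\sigma$ by $\alpha(x)\sigma$. If $v$ is not clean, then some collision label is a prefix of $vb^J$. Call the pair *exceptional* if it has one collision labelled $a$ and another labelled $b$. For any other pair, at least $256-128-64=64>54$ strings are clean, so a suitable $v$ exists.

*Exceptional triples.* Suppose three states are pairwise exceptional. Reveal their three $a$-transitions and then their three $b$-transitions, in increasing order of source. For each letter, at least two of the three transitions must land on a state already met. This has probability $O(n^{-4})$, so whp no such triple exists. ∎

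### D. Results and Interpretation

**Theorem 4 (Random Target Theorem).** *Whp the random target $A$ satisfies*

$$k-1\ \le\ \rho_{\rm off}(A)\ \le\ \rho_{\rm inc}(A)\ \le\ 10^5k,$$

*while the ratio of IDS on $A$ is at least $(k-1)\log_2(n/3)$.*

*Proof.* Heights and signatures depend only on the languages of states. So the ladder of Proposition 10 and the conclusion of Proposition 11 pass to the canonical DFA. Proposition 7, with $|W|\le256\cdot130$, gives the upper bound. A DFA with a ladder has no dead state, so Proposition 1 gives the lower bound.

Whp the number of reachable states is $(\alpha_k+o(1))n$, where $\alpha_k>0.79$ is the positive root of $x=1-e^{-kx}$ [14, Theorem 4]. By Proposition 11 no three states have the same language. So $A$ has at least $n/3$ states, and IDS needs $|V|\ge\log_2(n/3)$. Now apply (1). ∎

The constants do not depend on $\pi$. Averaging over uniform $\pi\in(0,1)$ shows that the theorem also holds when the number of final states is drawn uniformly at random.

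By Theorem 1, the result can also be read as a statement about conformance testing. For almost every DFA $A$ and every finite set $P$ containing $\lambda$, some $O(k|P|)$ tests distinguish $A$ from all inequivalent automata whose live states are reached by $P$.

This improvement is asymptotic. The constant has not been optimised, and our bound on the length of the appended tests is $O(n^5)$. We do not claim a gain at the sizes of 5 to 50 states studied in [1].

## VI. Conclusions

We have determined the best possible book-keeping ratio, up to constant factors, for modular counters and for almost all DFA. On counters, the linear ratio of IDS can be lowered to $\Theta(\sqrt n)$ and no further by a deterministic incremental learner, although an offline learner attains a constant. On random automata the dependence on $n$ can be removed altogether.

Three questions remain open. The first is whether the factor $\sqrt{\log n}$ in Theorem 3 is needed. The second is whether the price of incrementality can exceed $n^{1/2+o(1)}$ outside the class of group automata. The third is whether a constant ratio on random automata can be attained with tests short enough for practical use.
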